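\documentclass[12pt, reqno]{amsart}
\usepackage[body={6.3in,9.3in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\ST{\mathcal{ST}}
\def\1{\mathbf{1}}
\def\I{\mathbf{I}}
\def\sel{\hat\theta}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}

\title[Perron Rank is a best approximation]{Perron Rank is a best approximation but not a low-dimensional M-estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Perron family of pairwise ranking methods joins HodgeRank, an $\ell_2$-minimizer, to Tropical Rank, an $\ell_\infty$-minimizer. Tran asked whether the methods in between optimize an objective function. We show that, after a reparametrization depending on the data, they are the best approximations in a family of smooth, strictly convex, asymmetric norms running from $\ell_2$ to $\ell_\infty$. We then consider objectives that are sums with one term per comparison, such as log-likelihoods of independent comparisons. Nuisance parameters and nonsmooth terms are allowed, provided that the objective is definable in an o-minimal structure. If the minimizers of such a sum determine Perron Rank exactly near a consistent matrix on $n$ items, then the sum has at least $n(n-1)/4$ parameters. This is sharp within a factor of two, while $n$ parameters suffice for HodgeRank and, generically, for Tropical Rank. For Rank Centrality near the matrix of even odds, with definable losses summed over games, the exact answer is $n(n-1)/2$.
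\end{abstract}
\maketitle

Fix $n\ge3$. Let $\wedge_2\R^n$ be the space of skew-symmetric matrices, with norms $\|A\|_2^2=\sum_{i,j}A_{ij}^2$ and $\|A\|_\infty=\max_{i,j}|A_{ij}|$. Let $\R^n_0$ be the space of vectors with sum zero. For $s\in\R^n_0$ put $\delta s=[s_i-s_j]$. These are the \emph{consistent}, or \emph{strongly transitive}, matrices, and they form a subspace $\ST$. For $0<k<\infty$, let $\lambda_k(A)$ and $v$ be the principal eigenvalue and eigenvector of $[\exp(kA_{ij})]$. The \emph{Perron Rank} of $A$ is $V_k(A)=\frac1k\log v$, normalized to lie in $\R^n_0$.

Write $\rho$ for the spectral radius and $\1$ for the all-one vector. With $Y=[\exp(A_{ij})]$, define
\[
Q(A)=\diag(Y\1)+Y,\qquad \Phi(A)=\log\frac{\rho(Q(A))}{2n}.
\]
Thus $Q(A)$ is the signless Laplacian of the digraph with weights $Y$. Our first theorem says that Perron Rank minimizes $\Phi$ of the residual.

\begin{thm}\label{thm:norm}
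\textup{(a)} The function $\Phi$ is real-analytic, strictly convex and nonnegative, and it vanishes only at $0$. For every $A$,
\[
\lim_{k\to0}\frac{2n^2}{k^2}\,\Phi(kA)=\|A\|_2^2,\qquad \lim_{k\to\infty}\frac1k\,\Phi(kA)=\|A\|_\infty .
\]

\textup{(b)} For $0<k<\infty$, the unique minimizer of $\Phi(k(A-\delta s))$ over $s\in\R^n_0$ is $V_k(A)$. The minimum value is $\tau_k(A):=\log(\lambda_k(A)/n)$.

\textup{(c)} For $\tau>0$, the function $\|A\|_{(\tau)}=\inf\{c>0:\Phi(A/c)\le\tau\}$ is an asymmetric norm with a smooth, strictly convex unit ball, and
\[
\lim_{\tau\to0}n\sqrt{2\tau}\,\|A\|_{(\tau)}=\|A\|_2,\qquad \lim_{\tau\to\infty}\tau\|A\|_{(\tau)}=\|A\|_\infty .
\]
If $A\notin\ST$, then $k\mapsto\tau_k(A)$ is an increasing bijection of $(0,\infty)$. For $\tau=\tau_k(A)$, the unique minimizer of $\|A-\delta s\|_{(\tau)}$ is $V_k(A)$, and the minimum is $1/k$.
\end{thm}

In pairwise ranking, $A_{ij}$ records how strongly item $i$ is preferred to item $j$, and a ranking method turns $A$ into a score vector. The method $V_1$ is Saaty's eigenvector method \cite{saaty}. Tran \cite{tran} proved that $V_k$ tends to HodgeRank as $k\to0$. As $k\to\infty$ it tends to Tropical Rank, the max-plus eigenvector of $A$, whenever that eigenvector is unique \cite{abg}. HodgeRank minimizes $\|A-\delta s\|_2$ \cite{crawford,jlyy}, and Tropical Rank is a minimizer of $\|A-\delta s\|_\infty$ \cite{elsner}. This led to the question, raised in \cite{tran}, of whether some objective function makes $V_k$ optimal among all ranking algorithms when $0<k<\infty$.

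Objectives minimized by the principal eigenvector were known, but they do not connect the two ends of the family. Fichtner's metric \cite{fichtner} is built from the eigenvector itself. The Collatz--Wielandt formula minimizes the largest row sum of $[\exp(k(A-\delta s)_{ij})]$. That objective is not differentiable, and as $k\to0$ it degenerates to the largest row sum of $A-\delta s$, not to a norm. Theorem \ref{thm:norm} presents the whole Perron family as a path of best approximations from $\ell_2$ to $\ell_\infty$. The parameter $\tau_k$ of the path is an increasing function of Saaty's consistency index $(\lambda_k-n)/(n-1)$. An asymmetric norm satisfies the axioms of a norm except that homogeneity is required only for positive scalars. The asymmetry is unavoidable for $n\ge4$, since in general $V_k(-A)\ne-V_k(A)$ \cite{jbw}.

The objectives used in statistics and rank learning have a feature that $\Phi$ lacks: they are sums over the observations. Their minimizers are called M-estimators. In particular, HodgeRank is the maximum likelihood estimate under i.i.d.\ Gaussian errors \cite{crawford}. It is natural to look for a model with independent comparisons that justifies Perron Rank in the same way, perhaps with an unknown variance or bias attached to each item.

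To make this precise, let $E$ be the set of pairs $e=(i,j)$ with $i<j$, and let $N=|E|=n(n-1)/2$. An \emph{additive objective} for a method $V$ on a set $U\subseteq\wedge_2\R^n$ consists of a parameter set $\Theta\subseteq\R^m$, a map $\psi:\Theta\to\R^n_0$, and a function
\[
F(A,\theta)=\sum_{e\in E}f_e(A_e,\theta),\qquad f_e:\R\times\Theta\to\R\cup\{+\infty\}.
\]
We require that for every $A\in U$ the function $F(A,\cdot)$ attains a finite minimum, and that $\psi(\theta)=V(A)$ at every minimizer. Each term may depend on all of $\theta$, so penalties and priors are included.

Some regularity is needed before parameters can be counted, since a bijection $\R\to\R^N$ would reduce any $N$ parameters to one. Fix an o-minimal expansion of $(\R,+,\cdot,\exp)$ and call its definable sets and maps \emph{tame} \cite{vdd,vddm}. The standard choice $\R_{\mathrm{an},\exp}$ contains every function given by a finite formula in arithmetic operations, $\exp$, $\log$, analytic functions on compact boxes, and case distinctions by inequalities. An additive objective is tame if $\Theta$, $\psi$ and the $f_e$ are tame. Its \emph{number of parameters} is $\dim\Theta$. We do not assume convexity, continuity or uniqueness of the minimizer. Our main result is the following.

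\begin{thm}\label{thm:perron}
Let $0<k<\infty$, and let $U\subseteq\wedge_2\R^n$ be an open set whose closure contains a consistent matrix. Every tame additive objective for $V_k$ on $U$ has at least $n(n-1)/4$ parameters.
\end{thm}

Take $f_e$ to be a negative log-density. The theorem then says that a tame model with independent comparisons, whose maximum likelihood scores are $V_k$, must spend at least one parameter for every two observations. The bound is sharp within a factor of two, because the saturated objective $\sum_e(A_e-\theta_e)^2$ with $\psi=V_k$ has $N$ parameters.

The two ends of the family behave differently. Least squares gives HodgeRank with $n-1$ parameters. For Tropical Rank, let $\theta=(s,\mu,\sigma)$, where $s\in\R^n_0$, $\mu\in\R$, and $\sigma$ is a fixed-point-free map of $\{1,\dots,n\}$ to itself. Put $F=0$ if
\[
A_{ij}-s_i+s_j\le\mu\quad\text{for all }i\neq j,\text{ with equality when }j=\sigma(i),
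\]
and $F=+\infty$ otherwise. This function is tame and additive, it has $n$ parameters, and its minimizers give exactly the max-plus eigenpairs of $A$. The max-plus eigenvector is unique for generic $A$ \cite{tran2}. So the number of parameters needed is at most linear at both ends of the Perron family and quadratic at every point in between.

Theorem \ref{thm:perron} is a case of a result that covers other spectral methods. Let $g(x,y)$ be smooth near the origin, with $g_y(0,0)\ne0$. By the implicit function theorem, for $A$ near $0$ there is a unique $s\in\R^n_0$ near $0$ such that
\begin{equation}\label{eqn:row}
\sum_{j\ne i}g(A_{ij},s_i-s_j)\quad\text{does not depend on }i.
\end{equation}
Call $A\mapsto s$ the \emph{row method} with kernel $g$. Call it \emph{twisted} if $g_x$ and $g_{xy}$ are also nonzero at the origin. HodgeRank has kernel $x-y$ and is not twisted. Perron Rank has kernel $e^{k(x-y)}$ and is twisted.

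For data from games, let $p(x)=1/(1+e^{-x})$ and read $p_{ij}=p(A_{ij})$ as the fraction of games between $i$ and $j$ won by $i$. Rank Centrality \cite{nos} is the stationary distribution of the Markov chain that jumps from $i$ to $j$ at rate $p_{ji}$. The Wei--Kendall method \cite{kendall} is the principal eigenvector of $[p_{ij}]$. On the logarithmic scale, these are row methods with kernels $p(x)(1+e^{-y})-1$ and $p(x)e^{-y}$. Both are twisted.

\begin{thm}\label{thm:row}
Let $V$ be a twisted row method, and let $U$ be an open subset of its domain with $0$ in its closure. Let $F$ be a tame additive objective for $V$ on $U$.

\textup{(a)} The objective has at least $N/2$ parameters.

\textup{(b)} Suppose also that the kernel has the form $g(x,y)=p(x)g_1(y)+g_0(y)$ and that $F(A,\theta)=\sum_{i\ne j}p_{ij}\,\ell_{ij}(\theta)$. Then the objective has at least $N$ parameters.
\end{thm}

Part (b) describes empirical risk minimization in which each win of $i$ over $j$ incurs a loss depending on $\theta$. The number of games per pair is fixed and absorbed into $\ell_{ij}$. For Rank Centrality and the Wei--Kendall method the bound is attained by $\ell_{ij}(\theta)=-\log p(\theta_{ij})$ with $\theta\in\wedge_2\R^n$. Thus obtaining either ranking from a tame loss of this kind takes as many parameters as estimating every win probability.

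The closest earlier results are of two kinds. First, the principal eigenvector can fail to be Pareto efficient \cite{bcc}, so it does not minimize any strictly increasing function of the entrywise errors; see \cite{bc} for a recent survey. In a similar spirit, Conitzer and Sandholm \cite{cs} determined which common voting rules are maximum likelihood estimators. These results do not allow nuisance parameters. Second, the least number of parameters needed to obtain a statistic from an expected loss is its elicitation complexity \cite{lps,fk}. Frongillo and Kash \cite{fk} showed that it is maximal for entropies and norms, using their strict concavity or convexity. Theorem \ref{thm:row}(b) gives maximal complexity, with respect to tame losses, for statistics whose level sets are cut out by only $n-1$ linear equations in the $p_{ij}$. Our proof uses the symmetry of the Hessian of the objective, as does Osband's principle in that literature \cite{fz}. The new point is that this symmetry, together with positivity, forces a certain operator to have real spectrum whatever the nuisance parameters are, while the twist makes the same operator nearly skew-symmetric.

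To summarize, Perron Rank does optimize a natural objective, and by Theorem \ref{thm:norm} it is the maximum likelihood estimate for the log-concave noise density proportional to $\exp(-\Phi(k\,\cdot))$. By Theorem \ref{thm:perron}, no tame model with independent comparisons and $o(n^2)$ parameters has the same property. The lower bounds concern exact equality with the given method, and they do not rule out approximations. We have not determined the best constant in Theorem \ref{thm:perron}.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:norm}}
(a) The matrix $Q(A)$ is positive, so its Perron root is simple and depends analytically on $A$. So does its right Perron vector $\pi(A)$, normalized to have sum one. The $j$-th column sum of $Q(A)$ is $\sum_i(Y_{ji}+Y_{ij})=2\sum_i\cosh A_{ij}$. Summing the coordinates of the eigenvector equation gives
\begin{equation}\label{eqn:cosh}
e^{\Phi(A)}=\sum_{j=1}^n\pi_j(A)\cdot\frac1n\sum_{i=1}^n\cosh A_{ij}.
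\end{equation}
Hence $\Phi\ge0$, with equality only at $0$. Since $\pi(0)=\1/n$, we also get $\Phi(kA)=k^2\|A\|_2^2/(2n^2)+o(k^2)$ as $k\to0$. The Perron root is at least the largest diagonal entry, which is at least $\exp\|A\|_\infty$. Together with \eqref{eqn:cosh}, this gives
\begin{equation}\label{eqn:sup}
\|A\|_\infty-\log(2n)\le\Phi(A)\le\|A\|_\infty,
\end{equation}
and the second limit follows.

For convexity we use the Cauchy--Schwarz argument for Kingman's theorem \cite{kingman}, keeping track of strictness. Let $A\ne A'$ and $M=(A+A')/2$. For $i\ne j$ we have $Q(M)_{ij}=\sqrt{Q(A)_{ij}Q(A')_{ij}}$. The diagonal entries are $Q(A)_{ii}=2+\sum_{j\ne i}e^{A_{ij}}$. Therefore $Q(M)_{ii}\le\sqrt{Q(A)_{ii}Q(A')_{ii}}$, and the inequality is strict when the $i$-th rows of $A$ and $A'$ differ. Put $z_i=\sqrt{\pi_i(A)\pi_i(A')}$. A second application of Cauchy--Schwarz gives
\[
Q(M)z\le\sqrt{\rho(Q(A))\,\rho(Q(A'))}\;z,
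\]
with strict inequality in some coordinate. Multiplying by the positive left Perron vector of $Q(M)$ yields $2\Phi(M)<\Phi(A)+\Phi(A')$.

(b) Put $X=[\exp(kA_{ij})]$, $\lambda=\lambda_k(A)$, $w_i=e^{ks_i}$ and $r_i(w)=(Xw)_i/w_i$. Then
\[
Q(k(A-\delta s))=\diag(w)^{-1}\bigl(X+\diag r(w)\bigr)\diag(w).
\]
At $s=V_k(A)$, the vector $w$ is a right Perron vector $v$ of $X$. The middle factor is then $X+\lambda\I$, with Perron root $2\lambda$. Let $u$ be the left Perron vector of $X$ with $u^Tv=1$. The derivative of $\rho(X+\diag r(w))$ at $v$ in a direction $\dot w$ is
\[
\sum_iu_iv_i\,\dot r_i=\sum_iu_i\bigl((X\dot w)_i-\lambda\dot w_i\bigr)=0 .
\]
So $V_k(A)$ is a critical point of $s\mapsto\Phi(k(A-\delta s))$, with value $\log(\lambda/n)$. This function is strictly convex on $\R^n_0$ by (a), which proves (b).

(c) By (a) and \eqref{eqn:sup}, the set $\{\Phi\le\tau\}$ is compact and strictly convex, with $0$ in its interior. Its boundary is smooth because $\nabla\Phi$ vanishes only at $0$. Its gauge is $\|\cdot\|_{(\tau)}$. For $A\ne0$, the function $k\mapsto\Phi(kA)$ increases strictly from $0$ to $\infty$, and $c=\|A\|_{(\tau)}$ is the unique solution of $\Phi(A/c)=\tau$. The two limits now follow from those in (a).

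Let $A\notin\ST$. The function $k\mapsto\tau_k(A)$ is continuous and tends to $0$ as $k\to0$. It tends to $\infty$ as $k\to\infty$, by (b) and \eqref{eqn:sup}. For $k<k'$ and $s'=V_{k'}(A)$,
\[
\tau_k(A)\le\Phi(k(A-\delta s'))<\Phi(k'(A-\delta s'))=\tau_{k'}(A).
\]
So it is an increasing bijection. For $\tau=\tau_k(A)$, part (b) says that $\Phi(k(A-\delta s))\ge\tau$, with equality only at $s=V_k(A)$. Equivalently, $\|A-\delta s\|_{(\tau)}\ge1/k$, with the same case of equality. \qed

\subsection{Proof of Theorems \ref{thm:perron} and \ref{thm:row}}
An objective with few parameters has large families of matrices that share a minimizer. We bound the dimension of these families.

Throughout, $V$ is a twisted row method. Identify $\wedge_2\R^n$ with $\R^E$. For $I\subseteq E$, let $\R^I$ be the subspace of matrices supported on $I$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto $\R^n_0$. Condition \eqref{eqn:row} says that $G(A,s)=0$, where $G(A,s)=\Pi\bigl(\sum_{j\ne i}g(A_{ij},s_i-s_j)\bigr)_i$. We need three partial derivatives of $G$ at $(A,V(A))$. For $t\in\wedge_2\R^n$ and $u\in\R^n_0$, put
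\begin{align*}
\Xi_A\,t&=\Pi\Bigl(\sum_{j\ne i}g_x\,t_{ij}\Bigr)_i,\\
Z_A\,u&=\Pi\Bigl(\sum_{j\ne i}g_y\,(u_i-u_j)\Bigr)_i,\\
Z'_A(t)\,u&=\Pi\Bigl(\sum_{j\ne i}g_{xy}\,t_{ij}\,(u_i-u_j)\Bigr)_i .
\end{align*}
In the $(i,j)$ term, the derivatives of $g$ are evaluated at $(A_{ij},V(A)_i-V(A)_j)$. On $\R^n_0$ we have $Z_0=n\,g_y(0,0)\,\I$, so $Z_A$ is invertible for $A$ near $0$. Along a curve on which $V$ is constant and whose velocity is $t$, the derivative of $Z_A$ is $Z'_A(t)$.

The twist is used only in the following lemma. Orthogonal complements are taken in $\R^n_0$.

\begin{lem}\label{lem:twist}
There is an open neighborhood $U_0$ of $0$, on which $Z_A$ is invertible, with the following property. Let $A\in U_0$, $I\subseteq E$ and $t\in\R^I$, with $\Xi_At=0$. Put
\[
K=\{u\in\R^n_0:(\Xi_A^Tu)_e=0\text{ for all }e\in I\},\qquad R=Z'_A(t)Z_A^{-1}.
\]
If $R$ maps $K^\perp$ into itself and has only real eigenvalues there, then $t=0$.
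\end{lem}

\noindent\emph{Proof of Lemma \ref{lem:twist}.}
Otherwise there are counterexamples $(A_m,I_m,t_m,K_m,R_m)$ with $A_m\to0$ and $\|t_m\|_2=1$. Pass to a subsequence along which $I_m=I$ is fixed, $t_m\to t$, and the subspaces $K_m$ have a fixed dimension and converge to a subspace $K_\infty$.

Since $t$ is skew-symmetric, $t\1\in\R^n_0$. Hence $0=\Xi_0t=g_x(0,0)\,t\1$, and so $t\1=0$. It follows that $t$ preserves $\R^n_0$ and that $Z'_0(t)u=-g_{xy}(0,0)\,tu$. Thus $R_m$ converges to a nonzero multiple of the restriction of $t$ to $\R^n_0$. Invariance of a subspace and reality of the spectrum both pass to the limit. So $t$ preserves $K_\infty^\perp$ and has real spectrum there. Being skew-symmetric, it vanishes on $K_\infty^\perp$.

Now let $u\in K_\infty$. For $e=(i,j)\in I$ we have $0=(\Xi_0^Tu)_e=g_x(0,0)(u_i-u_j)$. Since $t$ is supported on $I$, this gives $(tu)_i=u_i(t\1)_i=0$. So $t$ vanishes on $K_\infty$, on $K_\infty^\perp$ and on $\1$. This contradicts $\|t\|_2=1$. \qed

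\vskip12pt
Call a subspace $T\subseteq\R^I$ \emph{rich} if the Hadamard products $(t_et'_e)_{e\in I}$, with $t,t'\in T$, span $\R^I$. The next lemma is a form of the classical argument that bounds the abelian relations of a web \cite{cg}.

\begin{lem}\label{lem:web}
Let $L\subseteq\R^I$ be a connected $C^2$ submanifold all of whose tangent spaces are rich. Let $\xi_e$, for $e\in I$, be $C^1$ functions of one variable such that $\xi(a)=(\xi_e(a_e))_{e\in I}$ is normal to $L$ at every $a\in L$. If $\xi$ vanishes at one point of $L$, then it vanishes on $L$.
\end{lem}

\noindent\emph{Proof of Lemma \ref{lem:web}.}
In a local parametrization $a(y)$ of $L$ we have $\sum_e\xi_e(a_e)\,\partial_\alpha a_e=0$ for every $\alpha$. Differentiating once more gives
\[
\sum_e\xi_e'(a_e)\,\partial_\alpha a_e\,\partial_\beta a_e=-\sum_e\xi_e(a_e)\,\partial_\alpha\partial_\beta a_e .
\]
The vectors $(\partial_\alpha a_e\,\partial_\beta a_e)_e$ span $\R^I$. So the numbers $|\xi'_e(a_e)|$ are locally bounded by a constant times $|\xi(a)|$, and the same holds for the derivative of $y\mapsto\xi(a(y))$. By Gronwall's inequality the zero set of $\xi$ is open in $L$. It is also closed. \qed

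\vskip12pt
A \emph{slice} with free set $I$ is a subset of $\R^E$ in which the coordinates in $I$ range over nonempty open intervals and the other coordinates are fixed. We regard it as a box in $\R^I$ and denote its points by $a$. The proof of Theorem \ref{thm:row} rests on the following proposition, which treats smooth objectives.

\begin{prop}\label{prop:main}
Let $B\subseteq U_0$ be a slice with free set $I$, let $\Omega\subseteq\R^r$ be open, and let $\sel:B\to\Omega$ be a $C^3$ submersion. Let $F(a,\theta)=\sum_ef_e(a_e,\theta)$ have $C^3$ terms on $B\times\Omega$, and let $\psi:\Omega\to\R^n_0$ be $C^1$. Suppose that for each $a\in B$ the point $\sel(a)$ minimizes $F(a,\cdot)$ on $\Omega$, and that $\psi(\theta)=V(a)$ at every minimizer. Suppose further that either
\begin{enumerate}
\item[(i)] $\ker d\sel(a)$ is rich for every $a\in B$, or
\item[(ii)] $F$ and $g$ have the form in Theorem \ref{thm:row}\textup{(b)}.
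\end{enumerate}
Then $\ker d\sel=0$. In particular, \textup{(i)} cannot occur when $I$ is nonempty.
\end{prop}

The Hessian of $F$ is allowed to be singular. It is essential, however, that $\sel(a)$ is a minimum. For $X=[\exp(kA_{ij})]$, the additive function $u^TXw-\lambda(u^Tw-1)$ has $2n+1$ parameters, and the left and right Perron vectors give a critical point of it. Additivity is also essential. In the notation of the previous subsection, $V_k$ is the unique minimizer of $\sum_{i,j}(r_i(w)-r_j(w))^2$, which expands into terms involving at most two comparisons each.

\vskip12pt
\noindent\emph{Proof of Proposition \ref{prop:main}.}
Let $H(a)=\nabla^2_\theta F(a,\sel(a))$. This matrix is symmetric and positive semidefinite. Put $c_e(x,\theta)=\partial_x\nabla_\theta f_e(x,\theta)$, and let $C(a):\R^I\to\R^r$ be the matrix with columns $c_e(a_e,\sel(a))$. Write $\Xi(a)$ for the restriction of $\Xi_a$ to $\R^I$. Differentiating the identities $\nabla_\theta F(a,\sel(a))=0$ and $G(a,\psi(\sel(a)))=0$ gives
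\begin{equation}\label{eqn:diff}
C=-H\,d\sel,\qquad \Xi=-Z\,d\psi\,d\sel .
\end{equation}
Since $d\sel$ is onto, $\ker C^T=\ker H$.

Choose $a^0\in B$ at which the rank of $H$ is largest, and put $\theta^0=\sel(a^0)$. By the normal form of a submersion, $a^0$ has an open neighborhood $O$ on which the fibers of $\sel$ are connected and $\sel$ has a continuous section $\sigma$ with $\sigma(\theta^0)=a^0$. We may assume that $H$ has constant rank on $O$. From now on, fibers are taken in $O$.

\smallskip
\emph{Step 1. Let $z\in\R^r$ and $u\in\R^n_0$. If $C(a)^Tz=\Xi(a)^Tu$ at one point of a fiber, then this holds on the whole fiber.}

On a fiber, $\sel$ and $V$ are constant. Therefore the $e$-th entry of $\xi=C^Tz-\Xi^Tu$ is a $C^1$ function of $a_e$ alone. By \eqref{eqn:diff}, $\xi$ is normal to the fiber. In case (i), apply Lemma \ref{lem:web}. In case (ii), the $e$-th entry is a constant multiple of $p'(a_e)$, because $p'$ is even. The claim follows since $p'>0$.

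\smallskip
\emph{Step 2. The map $d\psi(\theta^0)$ vanishes on $\ker H(a^0)$.}

Let $z^0\in\ker H(a^0)$, and let $z(\theta)$ be the orthogonal projection of $z^0$ onto $\ker H(\sigma(\theta))$. This vector field is continuous because $H$ has constant rank. We have $C(\sigma(\theta))^Tz(\theta)=0$. Step 1 with $u=0$ then gives $C(a)^Tz(\sel(a))=0$ for all $a\in O$. We claim that for each $e\in I$,
\begin{equation}\label{eqn:null}
c_e(x,\theta)\cdot z(\theta)=0\quad\text{for all }(x,\theta)\text{ near }(a^0_e,\theta^0).
\end{equation}
In case (i), richness provides $t\in\ker d\sel(a^0)$ with $t_e\ne0$. So $a\mapsto(a_e,\sel(a))$ is a submersion at $a^0$, and it maps $O$ onto a neighborhood of $(a^0_e,\theta^0)$. In case (ii), $c_e(x,\theta)$ is $p'(x)$ times a function of $\theta$. In both cases \eqref{eqn:null} follows.

By \eqref{eqn:null}, the function $\nabla_\theta F(a,\theta)\cdot z(\theta)$ is independent of $a$ on a product neighborhood of $(a^0,\theta^0)$. Taking $a=\sigma(\theta)$ shows that it is zero for $\theta$ near $\theta^0$. By Peano's theorem, $z$ has an integral curve through $\theta^0$, and $F(a^0,\cdot)$ is constant along this curve near $\theta^0$. The points of the curve are therefore minimizers, so $\psi=V(a^0)$ along it. Hence $d\psi(\theta^0)z^0=0$.

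\smallskip
\emph{Step 3. A symmetric family along the fiber $L$ through $a^0$.}

By Step 2 there is a linear map $\Gamma:\R^r\to\R^n_0$ with $Z_{a^0}\,d\psi(\theta^0)=\Gamma H(a^0)$. By \eqref{eqn:diff}, this gives $\Xi(a^0)=\Gamma C(a^0)$. Apply Step 1 with $z=\Gamma^Tu$, for every $u$. It shows that $\Xi(a)=\Gamma C(a)$ for all $a\in L$, with the same $\Gamma$. Since $d\sel$ is onto, \eqref{eqn:diff} turns this into $Z_a\,d\psi(\theta^0)=\Gamma H(a)$ for all $a\in L$. With the constant map $P=d\psi(\theta^0)\Gamma^T$, we obtain
\[
S(a):=Z_aP=\Gamma H(a)\Gamma^T\qquad(a\in L).
\]
So $S(a)$ is a symmetric positive semidefinite operator on $\R^n_0$. Its kernel is $\ker P$, which does not depend on $a$. Because $H(a^0)$ is positive semidefinite,
\[
S(a^0)u=0\iff H(a^0)\Gamma^Tu=0\iff C(a^0)^T\Gamma^Tu=0\iff\Xi(a^0)^Tu=0 .
\]
Thus the common kernel is the space $K$ of Lemma \ref{lem:twist}, for $A=a^0$.

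\smallskip
\emph{Step 4. Conclusion.}

Let $t\in\ker d\sel(a^0)$. Then $\Xi_{a^0}t=0$ by \eqref{eqn:diff}. Put $S=S(a^0)$, and let $S'$ be the derivative of $S(a)$ along $L$ in the direction $t$. Since $V$ is constant on $L$,
\[
S'=Z'_{a^0}(t)P=RS,\qquad\text{where }R=Z'_{a^0}(t)Z_{a^0}^{-1}.
\]
The operator $S'$ is symmetric and vanishes on $K$, so its range lies in $K^\perp$. The operator $S$ restricts to a positive definite automorphism of $K^\perp$. Hence $R$ preserves $K^\perp$ and equals $S'S^{-1}$ there. This is similar to the symmetric operator $S^{-1/2}S'S^{-1/2}$, so its eigenvalues are real. Lemma \ref{lem:twist} gives $t=0$. Since $\sel$ is a submersion, the dimension of $\ker d\sel$ is the same throughout $B$, and the proposition follows. \qed

\vskip12pt
To pass from smooth to tame objectives we use three standard facts \cite{vdd,vddm}.
\begin{enumerate}
\item[(T1)] A tame family of nonempty sets has a tame selection.
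\item[(T2)] A tame map on an open subset of a Euclidean space is $C^3$ on a dense open subset.
\item[(T3)] A tame set containing an $r$-dimensional $C^1$ submanifold has dimension at least $r$.
\end{enumerate}

\vskip6pt
\noindent\emph{Proof of Theorem \ref{thm:row}.}
The open set $U\cap U_0$ is nonempty. By (T1) and (T2), it contains an open box $B_0$ with a tame $C^3$ map $\sel:B_0\to\Theta$ that selects a minimizer of $F(A,\cdot)$. Rank is lower semicontinuous. So after shrinking $B_0$ finitely many times, we may assume that for every $I\subseteq E$ the restriction of $d\sel$ to $\R^I$ has constant rank on $B_0$. Let $T_I(a)\subseteq\R^I$ be the kernel of this restriction, and let $\nu_I$ be its dimension. By the constant rank theorem and (T3),
\begin{equation}\label{eqn:dim}
\dim\Theta\ge N-\nu_E .
\end{equation}

We first describe a reduction used in both parts. Let $B\subseteq B_0$ be a slice with free set $I$, and put $r=|I|-\nu_I$. By the constant rank theorem, after shrinking $B$, the set $\sel(B)$ is the graph of a map over an open subset $\Omega$ of an $r$-dimensional coordinate subspace. This map is tame, since its graph is. Restrict the parameter to $\sel(B)$ and identify that set with $\Omega$. Then $\sel:B\to\Omega$ is a surjective submersion. For $a\in B$ the minimum value is unchanged, so every minimizer of the restricted problem is a minimizer of the original one. The map $\psi$ and the terms $f_e(a_e,\cdot)$ with $e\notin I$ are finite and tame on $\Omega$. By (T2) they are $C^3$ on a dense open subset of $\Omega$.

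\smallskip
(b) Make the reduction with $I=E$. The minimum values are finite and all $p_{ij}$ are positive, so the $\ell_{ij}$ are finite on $\Omega$. Each term $f_e(x,\theta)$ is an affine function of $p(x)$ whose two coefficients are finite tame functions of $\theta$. By (T2) we may shrink $\Omega$, and then $B$, so that these coefficients and $\psi$ are $C^3$. Case (ii) of Proposition \ref{prop:main} gives $\nu_E=0$. Now apply \eqref{eqn:dim}.

\smallskip
(a) Let $I\subseteq E$ be nonempty. We claim that $T_I(a)$ fails to be rich for some $a\in B_0$. Suppose that it is rich for all $a$, and make the reduction on a slice $B$ with free set $I$. For each $e\in I$ and $a\in B$, some $t\in T_I(a)$ has $t_e\ne0$. So $a\mapsto(a_e,\sel(a))$ is a submersion of $B$ onto an open subset of $\R\times\Omega$. On that subset $f_e$ is finite and tame, hence $C^3$ on a dense open part. A submersion is an open map, so it pulls dense open sets back to dense open sets. Consequently there is a point $a\in B$ such that all the terms of $F$, and $\psi$, are $C^3$ near $(a,\sel(a))$. Shrink $\Omega$ and $B$ around this point. We are then in case (i) of Proposition \ref{prop:main}, which is impossible. This proves the claim.

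We now show by induction on $|I|$ that $\nu_I\le|I|/2$. This is trivial for $I=\emptyset$. For nonempty $I$, the claim provides $a\in B_0$ and a nonzero $\kappa\in\R^I$ such that
\[
\sum_{e\in I}\kappa_e\,t_e\,t'_e=0\qquad\text{for all }t,t'\in T_I(a).
\]
Let $W$ be the support of $\kappa$. The bilinear form $\sum_{e\in W}\kappa_et_et'_e$ is nondegenerate on $\R^W$, and it vanishes identically on the coordinate projection of $T_I(a)$ to $\R^W$. So the image of this projection has dimension at most $|W|/2$. Its kernel is $T_{I\setminus W}(a)$. By the induction hypothesis,
\[
\nu_I\le\frac{|W|}2+\nu_{I\setminus W}\le\frac{|I|}2 .
\]
Taking $I=E$ in \eqref{eqn:dim} gives $\dim\Theta\ge N/2$. \qed

\vskip12pt
\noindent\emph{Proof of Theorem \ref{thm:perron}.}
Let $\delta s$ lie in the closure of $U$. Diagonal similarity gives $V_k(A+\delta s)=V_k(A)+s$, which is the translation property of the fibers in \cite[Theorem 2]{tran}. Replace $F(A,\theta)$ by $F(A+\delta s,\theta)$, $\psi$ by $\psi-s$, and $U$ by $U-\delta s$. This preserves tameness, additivity and $\Theta$, so we may assume that $0$ is in the closure of $U$.

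The eigenvector equation says that $V_k(A)$ satisfies \eqref{eqn:row} with $g(x,y)=e^{k(x-y)}$. Since $V_k$ is continuous and $V_k(0)=0$, it agrees near $0$ with the row method having this kernel. At the origin $g_x=k$, $g_y=-k$ and $g_{xy}=-k^2$, so the method is twisted. Apply Theorem \ref{thm:row}(a) to the intersection of $U$ with a small neighborhood of $0$. \qed

\end{document}
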